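# The Exact Rank of Pooled Preference Data: Mixtures of Bradley–Terry–Luce and Thurstone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust ranking methods clean preference data by splitting a transformed preference matrix into a low-rank part and a sparse part. We determine the rank needed when the annotators form $k$ groups, even if the model only has to identify the majority winner of almost every pair. For Bradley–Terry–Luce (BTL) groups with positive weights $p$ and scores ranging over any cube, the answer is exactly the number of $z\in\{\pm1\}^k$ with $\langle p,z\rangle\ne0$. This equals $2^k$ unless some coalition has exactly half of the weight. Every smaller rank errs on a positive fraction of pairs.For Thurstone groups, no finite rank suffices once there are at least three groups, or two of unequal weight. Both results follow from a rigidity theorem: if rank-$r$ models can reproduce the sides of the translates of a non-flat analytic hypersurface with arbitrarily small error, then the incidence relation has, at some point, a formal defining function of rank at most $r$. The positive error fractions come from compactness and are not explicit.

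## 1 Introduction

Pairwise comparisons can be completed and corrected because they are redundant. Under the BTL model (Bradley and Terry, 1952), the logits of the preference probabilities form a matrix of rank two. The CURATRON pipeline of Nguyen, Naresh and Tulabandhula (2024) uses this fact, and its rank-$r$ extension, to repair data for the alignment of language models.

***Disagreement or corruption:*** That pipeline treats a departure from low rank as evidence of tampering. Its authors note that they assume a single ranking model, and that a minority could be mistaken for an adversary. An obvious response is to raise the rank until the honest population fits.

***The weakest useful requirement:*** We do not ask the fitted matrix to reproduce probabilities. We ask only that its signs identify the majority winners, apart from a vanishing fraction of pairs. A lower bound for this task applies to every link function and every fitting algorithm.

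***Framing the problem:*** Suppose that $k$ honest groups compare $n$ responses and their votes are pooled.

1. What rank is needed as $n$ grows?
2. Does it help if the minorities are tiny, if the scores lie in a small range, or if a sparse set of comparisons may be discarded?
3. Does the answer depend on the choice model?

***Our Contributions:***

1. ***A rigidity theorem:*** For non-flat analytic boundaries that depend on score differences, we turn approximate sign representations into an exact power series identity without increasing the rank (Theorem 1). The representations need no margin, norm bound or continuity.
2. ***The exact rank for BTL mixtures:*** For all positive weights, the required rank is
$$N(p)=\#\{z\in\{\pm1\}^k:\langle p,z\rangle\neq0\}.$$
This holds on every cube of scores and survives $o(n^2)$ corrections (Theorem 2 and Corollary 1). For generic weights, each additional group doubles the rank, however small the group is.
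3. ***A separation between choice models:*** Thurstone mixtures have no finite rank in this sense, except for a single group or two groups of equal weight (Theorem 3).

## 2 Related Work

**Ranking Models:** Rajkumar and Agarwal (2016) introduced preference matrices that have low rank after a link function is applied. Related skew-symmetric embeddings appear in Chen and Joachims (2016). Rajkumar, Veerathu and Mir (2021) study the least rank that represents a tournament and characterize rank two. Zhang et al. (2022) prove generic identifiability of two-component BTL mixtures. These works do not determine the rank of a mixture's majority relation.

**Sign-Rank:** The sign-rank of a sign matrix is the least rank of a real matrix with those signs (Paturi and Simon, 1986). The classical lower bounds use VC dimension, Forster's method (Forster, 2002), or monochromatic rectangles. For BTL mixtures, the VC dimension is only $O(k\log k)$. Thurstone mixtures on a cube have monochromatic rectangles of constant density (Chernikov and Starchenko, 2018), so all three methods give only constant bounds (Hatami et al., 2022).

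Recent advances include upper bounds through prescribed zero patterns (Göös et al., 2025), topological lower bounds (Frick et al., 2026), and the failure of closure under intersection (Bun and Juvekar, 2026). Our obstruction is present on an arbitrarily small piece of one smooth boundary.

**Regularity and Algebraicity:** We borrow several ideas. We take limits with Loeb measure (Loeb, 1975). Improving measurable solutions of functional equations is a classical theme (Járai, 2005), and we use the doubling argument of Hyers (1941). Lemma 6 and the algebraicity step after it adapt the reflection method of Webster (1977) and the Segre sets of Baouendi, Ebenfelt and Rothschild (1996). Zaitsev (2008) studies related obstructions for analytic maps into hyperquadrics. The main new step is reaching this analytic setting from sign information alone.

## 3 Problem Setting and Solution Approach

### 3.1 Notation

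Let $Q\subset\mathbb R^k$ be a closed cube of positive volume. For a function $f$ on $Q-Q$, define
$$\operatorname{err}_r(f,Q)=\inf_{u,v}\ \Pr_{x,y}\big[\langle u(x),v(y)\rangle f(x-y)\le0\big].$$
Here $x,y$ are independent and uniform on $Q$, and $u,v:Q\to\mathbb R^r$ are arbitrary Borel maps. The infimum need not be attained. We do not require skew-symmetry, which only strengthens the lower bounds.

A *curved patch* of an analytic function $f$ is an analytic embedding $\sigma$ of a closed ball $T\subset\mathbb R^{k-1}$ into the interior of $Q-Q$ such that $f\circ\sigma=0$, the gradient of $f$ is nonzero on $\sigma(T)$, and $\sigma(T)$ lies in no affine hyperplane.

### 3.2 Characterization of the Population

**Assumption 1.** The groups have weights $p_1,\dots,p_k>0$ with sum one. Response $i$ has a score vector $w_i\in\mathbb R^k$, and
$$P_{ij}=\sum_{l=1}^kp_l\,\Lambda(w_{il}-w_{jl}),$$
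where $\Lambda$ is the logistic distribution function (BTL) or the standard normal one (Thurstone).

Thus $2P_{ij}-1=f_p(w_i-w_j)$, where $f_p(a)=\sum_lp_l(2\Lambda(a_l)-1)$.

**Claim 1 (Pooling curves the boundary).** If $k=1$, or if $k=2$ and $p_1=p_2$, the least $r$ with $\operatorname{err}_r(f_p,Q)=0$ is two. In all other cases, $f_p$ has a curved patch that avoids the origin.

### 3.3 Solution Approach

Representations with error tending to zero may become arbitrarily ill-conditioned, so their naive limit can vanish near the boundary. We proceed in three steps.

1. Curvature lets us rescale the representations so that they have a nontrivial measurable limit that vanishes on the boundary.
2. After a maximal enlargement, this limit has Taylor expansions of every order, in the sense of convergence in measure.
3. We analyze the resulting formal identity algebraically.

All proofs are in the appendix.

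## 4 General Curved Setting

**Theorem 1 (Rigidity of low-rank sign representations).** Let:

1. $f$ be real-analytic on a connected neighborhood of $Q-Q$;
2. $\sigma$ be a curved patch of $f$;
3. $\operatorname{err}_r(f,Q)=0$.

Then there are a point $a\in\sigma(T)$ and real formal power series $u_i(\xi)$, $v_i(\eta)$, $J(\xi,\eta)$, with $J(0,0)\ne0$, such that
$$\sum_{i=1}^ru_i(\xi)v_i(\eta)=J(\xi,\eta)\,f(a+\xi-\eta).\tag{1}$$

**Remark 1 (A local converse).** If the series in (1) converge, then the left side or its negative represents the sign of $f(x-y)$ near $(a,0)$, with rank at most $r$.

## 5 BTL Mixture Setting

### 5.1 Construction

For BTL, $f_p(a)=\sum_lp_l\tanh(a_l/2)$. Multiplying by the positive function $\prod_l2\cosh(a_l/2)$ gives
$$L_{ij}=\sum_{z\in\{\pm1\}^k}\langle p,z\rangle\,e^{\langle z,w_i\rangle/2}e^{-\langle z,w_j\rangle/2}.\tag{2}$$
This matrix is skew-symmetric, has rank at most $N(p)$, and has the same signs as $P_{ij}-1/2$.

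### 5.2 Analysis

The next two results answer Questions 1 and 2.

**Theorem 2 (Exact rank of BTL mixtures).** For every BTL mixture satisfying Assumption 1 and every cube $Q$,
$$\operatorname{err}_r(f_p,Q)=0\quad\Longleftrightarrow\quad r\ge N(p).$$

**Remark 2 (Size of the rank).** Flipping $z_1$ changes $\langle p,z\rangle$, so $N(p)\ge2^{k-1}$. If one group has more than half of the weight, then $N(p)=2^k$.

**Corollary 1 (Sparse corrections do not help).** Consider a BTL mixture whose score vectors are drawn independently from a density bounded away from zero on some cube. For each $r<N(p)$ there is $\epsilon>0$ such that, almost surely for all large $n$, every real $n\times n$ matrix $L$ of rank at most $r$ satisfies
$$\#\{(i,j):i\neq j,\ L_{ij}(P_{ij}-1/2)\le0\}\ge\epsilon n^2.$$
In particular, let $\psi$ be any strictly increasing link with $\psi(1/2)=0$. If $\psi(P)=L+S$ and $\operatorname{rank}L\le r$, then $S$ has at least $\epsilon n^2$ nonzero entries.

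## 6 Extension to the Thurstone Model

For a single group, BTL and Thurstone models give the same majority relation. After pooling they behave differently, which answers Question 3.

**Theorem 3 (Thurstone mixtures have unbounded rank).** Consider a Thurstone mixture satisfying Assumption 1, with $k\ge3$, or with $k=2$ and $p_1\ne p_2$. Then $\operatorname{err}_r(f_p,Q)>0$ for every $r$ and every cube $Q$. Under the sampling assumption of Corollary 1, its conclusions hold for every fixed $r$.

## 7 Discussion

**Minority Filtering:** Below the required rank, every low-rank repair misreports a positive fraction of honest majority outcomes. This happens with exact probabilities and no adversary.

**Limitations:** The constant $\epsilon$ depends on the rank, the weights and the score distribution, and may be very small. The results rule out vanishing error at fixed rank. They do not rule out useful approximations. The rate at which the Thurstone rank grows as the error decreases remains open.

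## 8 Conclusions

Pooling $k$ BTL groups requires rank exactly $N(p)$, and clearing denominators already gives an optimal representation. Pooling Thurstone groups requires unbounded rank, apart from two cases with a flat boundary. In both models, the lower bound comes from the rigidity of a curved majority boundary.

## Appendix: Proofs

### A.1 Proof of Claim 1

In the two exceptional cases, $f_p(a)$ has the sign of $\langle p,a\rangle$, so rank two suffices. With positive probability, a random $2\times2$ submatrix has exactly one negative entry. A rank-one model errs on one of these four entries, so $\operatorname{err}_1>0$.

Otherwise, write $2\Lambda(s)-1=c_1s+c_3s^3+\cdots$, where $c_1c_3\ne0$. The zero set is an analytic hypersurface near the origin. If it were flat, $\sum p_la_l^3$ would vanish whenever $\sum p_la_l=0$. Vectors with two nonzero coordinates force equal weights, and $(1,1,-2,0,\dots,0)$ then excludes $k\ge3$. By analyticity, every small patch near the origin is curved. ∎

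### A.2 Two consequences of curvature

In A.2–A.5 we assume the hypotheses of Theorem 1. Subsets of $\mathbb R^k$ are bounded and measurable, and $dt$ is normalized Lebesgue measure on $T$.

An *edge* is a pair $(x,t)$, with left endpoint $x$ and right endpoint $y=x-\sigma(t)$. Edges carry the measure $dx\,dt=dy\,dt$. We say that $x$ *sees* $Y$ if $x-\sigma(t)\in Y$ for a positive measure of $t$. Changing $Y$ on a null set affects only a null set of $x$.

Since the patch is analytic and curved, each tangent space occurs for only a null set of $t$. Also, the maps
$$(s,t)\mapsto\sigma(s)-\sigma(t),\qquad (t,\tau)\mapsto D\sigma(t)\tau$$
have rank $k$ almost everywhere. They therefore send Lebesgue measure to absolutely continuous measures.

**Lemma 1 (Averaging over edges).** Let $\kappa$ be a bounded function on edges with bounded support. If uniformly bounded functions $\chi_n$ with a common bounded support converge weak* to $\chi$, then
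$$\int\kappa(x,t)\,(\chi_n-\chi)(x-\sigma(t))\,dt\to0\quad\text{in }L^1(dx).$$
The same holds with the endpoints exchanged.

*Proof.* By $L^1$ approximation, assume $\kappa=\kappa_1(x)\kappa_2(t)$. Let $\mu$ be the image of $\kappa_2\,dt$ under $\sigma$. Then $|\hat\mu|^2$ is the Fourier transform of an absolutely continuous measure, so it vanishes at infinity. The transforms of $\chi_n-\chi$ tend to zero pointwise and are bounded in both $L^\infty$ and $L^2$. Plancherel's theorem gives $\mu*(\chi_n-\chi)\to0$ in $L^2$. ∎

Suppose that every point of $X$ sees each of $Y_1,\dots,Y_s$. Call $P\subset X$ *saturated* if there are sets $S_1,\dots,S_s$ such that:

- almost every point of $P$ sees none of the sets $Y_i\setminus S_i$;
- almost every point of $X\setminus P$ fails to see some $S_i$.

**Lemma 2 (Saturated sets).** Fix $0<\delta<1$. For almost every $x_0\in X$ there is $\rho_0>0$ such that no saturated set has relative measure in $(1-\delta,1-\delta/2)$ in any ball $B(x_0,\rho)$ with $\rho\le\rho_0$.

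*Proof.* Take $x_0$ to be a density point of $X$ and a Lebesgue point of each $L^1(T)$-valued map $x\mapsto1_{Y_i}(x-\sigma(\cdot))$. The sets $T_i=\{t:x_0-\sigma(t)\in Y_i\}$ have positive measure.

Suppose there are counterexamples $P_n$, with witnesses $S_{n,i}$ and radii $\rho_n\to0$. Rescale $B(x_0,\rho_n)$ to the open unit ball $\mathbb B$. On $\mathbb B$, let $\phi_n$ indicate $P_n$, and let $\chi_{n,i}$ indicate the points of $X$ that fail to see $S_{n,i}$. Extend these functions by zero and pass to weak* limits $\phi,\chi_i$. Then $0<\int\phi<|\mathbb B|$, and $\sum_i\chi_i\ge1-\phi$ on $\mathbb B$.

Only a null set of triples $(x,t,t')$ satisfies all three conditions
$$x\text{ fails to see }S_{n,i},\qquad y=x-\sigma(t)\in Y_i,\qquad y+\sigma(t')\in P_n.$$
Indeed, the first excludes $y\in S_{n,i}$ and the last excludes $y\in Y_i\setminus S_{n,i}$. Put $t'=t+\rho_n\tau$. The Lebesgue point property gives
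$$\int_{T_i}\int_{|\tau|\le1}\int\chi_{n,i}(z)\,\phi_n\!\left(z+\frac{\sigma(t+\rho_n\tau)-\sigma(t)}{\rho_n}\right)dz\,d\tau\,dt\to0.$$

The displacement converges in $C^1$ to $D\sigma(t)\tau$, which is a submersion almost everywhere. By local change of variables, its distribution converges in total variation to a measure with an $L^1$ density. Hence $\int\chi_iF_i=0$, where
$$F_i(z)=\int_{T_i}\int_{|\tau|\le1}\phi(z+D\sigma(t)\tau)\,d\tau\,dt$$
is continuous.

Thus $\phi=1$ almost everywhere on the open set $O=\{z\in\mathbb B:F_i(z)>0\text{ for all }i\}$. By Fubini's theorem along parallel hyperplanes, almost every point with $\phi>0$ lies in $O$. So $\phi=1_O$, and $O$ is a nonempty proper subset of $\mathbb B$.

Choose an open ball inside $O$ whose boundary contains a point $z\in\mathbb B\setminus O$. For almost every $t$, the hyperplane $z+D\sigma(t)\mathbb R^{k-1}$ cuts this ball arbitrarily near $z$. Therefore all $F_i(z)$ are positive, a contradiction. ∎

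### A.3 From vanishing error to a measurable solution

**Proposition 1.** There are sets $X,Y$, joined by a positive measure of edges, and measurable maps $U:X\to\mathbb R^r$, $V:Y\to\mathbb R^r$ such that:

1. $\langle U(x),V(y)\rangle=0$ on almost every edge between $X$ and $Y$;
2. there is no rectangle $X'\times Y'\subset X\times Y$ of positive measure on which $\langle U,V\rangle$ vanishes almost everywhere.

Choose $u_n,v_n$ with error tending to zero. We may assume that every nontrivial linear combination of the coordinates of $v_n$ is nonzero almost everywhere. To arrange this, approximate $v_n$ by a simple function and add a small multiple of $(y_1,y_1^2,\dots,y_1^r)$.

Take an ultrapower along a nonprincipal ultrafilter. The sequences define internal maps $u,v:{}^*Q\to{}^*\mathbb R^r$. We use three standard properties of the Loeb measure $m$ on ${}^*Q$:

- every measurable set agrees with an internal set up to a null set;
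- the standard part map $\operatorname{st}$ sends $m$ to Lebesgue measure;
- Loeb measure on ${}^*Q\times{}^*Q$ extends $m\otimes m$.

For $A\subset{}^*Q$, let $q_A\le1$ be the density of $\operatorname{st}_*(m|_A)$, and put $A^\flat=\{q_A>0\}$. To see $A$ means to see $A^\flat$.

A set $A$ of positive measure is *irreducible* for a real vector function $\bar v$, with *span* $R$, if $\bar v$ lies in the subspace $R$ almost everywhere on $A$ and each proper subspace of $R$ has null preimage in $A$. Up to a null set, every measurable set is a countable disjoint union of irreducible sets: take a subspace of least dimension with non-null preimage, and exhaust.

Write $v^{(j)}$ for the first $j$ coordinates of $v$.

**Lemma 3 (Nondegenerate rescaling).** For each $0\le j\le r$ there are a set $X\subset Q$ of positive measure, internal sets $Y_1,\dots,Y_s$, a matrix $M\in GL_j({}^*\mathbb R)$ and an internal function $\beta>0$ such that:

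1. the coordinates of $v'=Mv^{(j)}/\beta$ have absolute value at most one;
2. each $Y_i$ is irreducible for $\bar v=\operatorname{st}v'$, and their spans $R_i$ sum to $\mathbb R^j$;
3. every point of $X$ sees every $Y_i$.

*Proof.* For $j=0$, take $Y_1={}^*Q$ and let $X$ be the points of $Q$ that see $Q$. Suppose the assertion holds for $j$ and fails for $j+1$. Put $Y=\bigcup Y_i$ and $g=v_{j+1}/\beta$.

*Step 1: each rescaled residual gives saturated sets.* Fix $c\in{}^*\mathbb R^j$ and a hyperreal $\tau>0$. Put
$$g'=(g-\langle c,v'\rangle)/\tau,\qquad e=\operatorname{st}g'\in[-\infty,\infty].$$
Split each $Y_i\cap\{|e|<\infty\}$ and each $Y_i\cap\{|e|=\infty\}$ into pieces irreducible for the standard part of $(v',g')/\max(1,|g'|)$.

For almost every $x\in X$, the spans of the pieces seen by $x$ do not sum to $\mathbb R^{j+1}$. Otherwise one finite collection of pieces would prove the assertion for $j+1$.

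Suppose such an $x$ sees every $Y_i\cap\{|e|<\infty\}$. By irreducibility of the $Y_i$, the sum of these spans projects onto $\mathbb R^j$. It is therefore the graph of a linear form $\langle d,\cdot\rangle$. Finitely many pieces determine $d$, so only countably many vectors $d\in\mathbb R^j$ occur. Apart from a null set of $x$, the point $x$ does not see
$$Y\cap\{e\ne\langle d,\bar v\rangle\}.\tag{3}$$

Let $P_d$ consist of the points of $X$ that see $Y_i\cap\{e=\langle d,\bar v\rangle\}$ for every $i$. The preceding argument applies to almost every point of $P_d$. It yields this same $d$, because $\sum R_i=\mathbb R^j$. Hence almost no point of $P_d$ sees (3), and $P_d$ is saturated with respect to $X,Y_1^\flat,\dots,Y_s^\flat$.

*Step 2: choose a ball before choosing the residual.* Shrink $X$ so that, for some real $0<\gamma<1$,
$$\int q_{Y_i}(x-\sigma(t))\,dt\ge\gamma\qquad(x\in X,\ 1\le i\le s).$$
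Apply Lemma 2 with $\delta=2^{-k}\gamma/8$. For fixed $\rho_0$, its conclusion is a closed condition on $x_0$. So one $\rho_0$ works on a measurable set $X_1\subset X$ of positive measure. Choose a ball $B$ of radius at most $\rho_0/2$ with $|X_1\cap B|>|B|/2$.

Every saturated set $P$ that meets $X_1\cap B$ in positive measure satisfies
$$|B\setminus P|\le\gamma|B|/8.\tag{4}$$
To see this, take a density point of $P$ in $X_1\cap B$ and grow a ball around it to twice the radius of $B$. The relative measure of $P$ starts at one and cannot cross the forbidden interval.

*Step 3: a nearly best approximation can be improved.* Give $A\subset{}^*Q$ the weight
$$\frac1{|B|}\int_B\int_Tq_A(x-\sigma(t))\,dt\,dx.$$
For internal $A$, this is the standard part of its *internal weight* $\int_A{}^*W$, where $W(y)=|B|^{-1}\int1_B(y+\sigma(t))\,dt$. This follows by approximating $W$ in $L^1$ by continuous functions.

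Call $(c,\tau)$ admissible if $Y\cap\{|g-\langle c,v'\rangle|>\tau\}$ has internal weight at most $\gamma/4$. The internal infimum of admissible $\tau$ is positive. Indeed, $Y$ has weight greater than $\gamma/2$. If the infimum were zero at an index $n$, normalizing the coefficient vectors and taking a limit would give a nontrivial combination of the coordinates of $v_n$ that vanishes on a set of positive measure.

Choose an admissible pair with $\tau$ less than twice the infimum. Points of $X\cap B$ that fail to see some $Y_i\cap\{|e|<\infty\}$ occupy at most a quarter of $B$. By Step 1, some $P_d$ meets $X_1\cap B$ in positive measure. By (4), the set (3) has weight at most $\gamma/8$. Hence $(c+\tau d,\tau/2)$ is admissible, a contradiction. ∎

*Proof of Proposition 1.* Apply Lemma 3 with $j=r$, and let $\bar u$ be the standard part of $M^{-\top}u/|M^{-\top}u|$. Since $\sum R_i=\mathbb R^r$, there are an index $i$ and a non-null set $\hat X\subset\operatorname{st}^{-1}X$ on which $\bar u\notin R_i^\perp$.

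By irreducibility, $\langle\bar u,\bar v\rangle\ne0$ almost everywhere on $\hat X\times Y_i$. Since the errors tend to zero, it has the sign of $f(\operatorname{st}x-\operatorname{st}y)$ almost everywhere there.

Let $U$ and $V$ be the densities of the images under $\operatorname{st}$ of $\bar u\,m|_{\hat X}$ and $\bar v\,m|_{Y_i}$. Their domains $\hat X^\flat$ and $Y_i^\flat$ are joined by a positive measure of edges. On any non-null subrectangle where $f(x-y)$ has one strict sign, the integral of $\langle U,V\rangle$ has that strict sign. Every non-null rectangle contains such a subrectangle, which proves (2) of the proposition.

For almost every edge, both endpoints are Lebesgue points. Average over pairs of small balls on either side of the boundary. This gives both $\langle U(x),V(y)\rangle\ge0$ and $\langle U(x),V(y)\rangle\le0$. ∎

### A.4 Taylor expansions of measurable solutions

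Let $\mathcal E$ be a set of edges of positive measure. Let $\mathcal V$ be the disjoint union of its left and right endpoints of positive degree. Functions on $\mathcal V$ may take values in different Euclidean spaces on the two sides, and are extended by zero.

A subset of $\mathcal V$ is *invariant* if almost every edge has both or neither endpoint in it. Call $\mathcal E$ *connected* if every invariant set is null or conull.

Every $\mathcal E$ contains a connected set of positive measure. Otherwise the invariant $\sigma$-algebra has no atoms, so there are invariant $\pm1$-valued functions tending weak* to zero. This contradicts Lemma 1 with $\kappa=1_{\mathcal E}$.

Fix a connected $\mathcal E$. Call a measurable function $\omega$ on $\mathcal V$ *regular* if there is a polynomial map $H$ with the following properties. Here $H_1,H_2$ denote its two partial Jacobians at $(\omega(x),\omega(y))$.

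- $H(\omega(x),\omega(y))=0$ almost everywhere on $\mathcal E$.
- For almost every $x$ and every $z\ne0$, we have $H_1z\ne0$ on almost every edge at $x$. The same holds for $H_2$ at almost every $y$.

Put $\mathcal L\phi=H_1\phi(x)+H_2\phi(y)$, and let $\mathcal N$ be its kernel on measurable functions.

**Lemma 4 (Compactness in measure).** Let $g$ be measurable on $\mathcal E$ and let $\epsilon_n\to0$. Suppose that $|\phi_n|\le1$ on at least half of $\mathcal V$, and that
$$|\mathcal L\phi_n-g|\le\epsilon_n(1+|\phi_n(x)|+|\phi_n(y)|)$$
outside a set of edges of measure $\epsilon_n$. Then a subsequence converges in measure to a solution of $\mathcal L\phi=g$.

*Proof.* After dividing by $1+|H_1|+|H_2|+|g|$, assume that these coefficients are bounded.

Suppose $(\phi_n)$ is not bounded in measure. Along a subsequence, we can choose $\lambda_n\to\infty$ such that $\{\lambda_n<|\phi_n|\le\lambda_n^2\}$ has measure tending to zero, while the relative measure of $A_n=\{|\phi_n|>\lambda_n^2\}$ tends to a number in $(0,1/2]$.

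On a non-exceptional edge with $x\in A_n$ and $|\phi_n(y)|\le\lambda_n$, the unit vector $z=\phi_n(x)/|\phi_n(x)|$ satisfies $|H_1z|=o(1)$ uniformly. Regularity and compactness of the sphere give, for almost every $x$,
$$\sup_{|z|=1}\big|\{t:(x,t)\in\mathcal E,\ |H_1z|\le\delta\}\big|\to0\qquad(\delta\to0).$$
With the symmetric argument, the edges between $A_n$ and its complement have measure tending to zero. By Lemma 1, a weak* limit $\chi$ of $1_{A_n}$ satisfies
$$\int_{\mathcal E}\big[\chi(x)(1-\chi(y))+(1-\chi(x))\chi(y)\big]=0.$$
So $\chi$ indicates a nontrivial invariant set, a contradiction.

Thus $(\phi_n)$ is bounded in measure, and $\mathcal L\phi_n\to g$ in measure. For fixed $K$, put $\chi_n=1_{\{|\phi_n|\le K\}}$. Multiply by $\chi_n(x)\chi_n(y)H_1^\top$ and integrate over the edges at $x$. This gives $\chi_n(\Gamma_n\phi_n+\Delta_n)\to0$ in $L^1$, where
$$\Gamma_n=\int\chi_n(y)H_1^\top H_1\,dt,\qquad \Delta_n=\int\chi_n(y)H_1^\top(H_2\phi_n(y)-g)\,dt.$$
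By Lemma 1, both converge in $L^1$ along one subsequence, for every integer $K$. For large $K$, the $\Gamma_n$ are uniformly close in $L^1$ to $\int H_1^\top H_1\,dt$, which is positive definite almost everywhere. So $\phi_n$ is Cauchy in measure on the left side. The right side is symmetric. ∎

Below, $\phi_h=O(\rho_h)$ means
$$\lim_{C\to\infty}\limsup_{h\to0}\big|\{|\phi_h|>C\rho_h\}\big|=0.$$
Such bounds are preserved by translations that tend to zero. We record three facts.

**(a)** $\mathcal N$ is finite-dimensional, since Lemma 4 makes it locally compact for convergence in measure. On $\mathcal N$, bounds in measure are thus equivalent to bounds in a fixed norm.

**(b)** If $\mathcal L\phi_h=O(\rho_h)$ with $\rho_h>0$, then $\phi_h=\nu_h+O(\rho_h)$ for some $\nu_h\in\mathcal N$.

To prove this, let $d_h$ be the infimum over $\nu\in\mathcal N$ of the median of $|\phi_h-\nu|$. Choose $\nu_h$ with median at most $\lambda_h=2d_h+\rho_h$. If $d_h/\rho_h\to\infty$ along a sequence, Lemma 4 makes a subsequence of $(\phi_h-\nu_h)/\lambda_h$ converge to an element of $\mathcal N$, contradicting the definition of $d_h$. So $d_h=O(\rho_h)$. Lemma 4 now makes $(\phi_h-\nu_h)/(C_h\rho_h)$ bounded in measure whenever $C_h\to\infty$, which proves (b).

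**(c)** If $\mathcal L\phi$ is a polynomial in the endpoint values of a regular function $\omega'$ that includes $\omega$ among its components, then $(\omega',\phi)$ is regular. Indeed, the Jacobians of the combined system are block triangular. In particular, this applies to $(\omega,\nu)$ for $\nu\in\mathcal N$.

**Lemma 5 (Taylor expansions).** Every regular $\omega$ has measurable coefficients $\omega_\alpha$ such that, for every $q$,
$$\omega(\cdot+h)=\sum_{|\alpha|\le q}\omega_\alpha h^\alpha+O(|h|^{q+1}).\tag{5}$$
If all linear coefficients vanish, then $\omega$ takes countably many values outside a null set.

*Proof.* Write $\delta_h\omega=\omega(\cdot+h)-\omega$. Translation is continuous in measure, so $\delta_h\omega\to0$ in measure. Moreover, $\omega(\cdot+h)$ solves $H=0$ on all but $o(1)$ of $\mathcal E$. Hence
$$|\mathcal L\delta_h\omega|\le O(1)\,(|\delta_h\omega(x)|+|\delta_h\omega(y)|)^2.$$
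Thus every scalar multiple of $\delta_h\omega$ satisfies the inequality of Lemma 4 with $g=0$.

*First order.* Let $\rho_h$ be the lower median of $|\delta_h\omega|$. Lemma 4 and (b) give $\delta_h\omega=O(\rho_h)$ and $\delta_h\omega=\nu_h+O(\rho_h^2)$. When $\rho_h=0$, we take $\nu_h=0$: applying Lemma 4 to arbitrarily large multiples shows that $\delta_h\omega=0$ outside measure $o(1)$. Consequently $\nu_h\to0$ and
$$\delta_h\omega=\nu_h+O(|\nu_h|^2).\tag{6}$$
Composing translations gives
$$\nu_{h+h'}-\nu_h-\nu_{h'}=\delta_h\nu_{h'}+O(|\nu_h|^2+|\nu_{h'}|^2+|\nu_{h+h'}|^2).\tag{7}$$

Taking $h'=h$ and using (a), we get $|\nu_{2h}|=(2+o(1))|\nu_h|$. So $\delta_h\omega=O(|h|^{0.9})$. This holds for every regular function, and therefore for the elements of $\mathcal N$, by (c). The right side of (7) is then $O((|h|+|h'|)^{1.8})$.

It follows that $\ell(h)=\lim_j2^j\nu_{h/2^j}$ exists and satisfies $\nu_h=\ell(h)+O(|h|^{1.8})$. It is additive and locally bounded, hence linear. Thus $\delta_h\omega=O(|h|)$ for every regular function. Repeating the argument with this bound replaces $1.8$ by $2$, and proves (5) for $q=1$.

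If $\ell=0$, then $\nu_h=O(|h|^2)$, while $|\nu_{h/2}|\ge|\nu_h|/3$ for small $h$. So $\nu_h=0$ for all small $h$. By (6), $\delta_h\omega=0$ outside measure $o(1)$. By Fubini's theorem, almost every point then lies in a level set of positive measure. This proves the last assertion.

*Higher orders.* Let $q\ge2$, and assume (5) to order $q-1$ for all regular functions. Let $R_h=O(|h|^q)$ be the remainder. Expanding $H=0$ and using (c) shows that $(\omega_\alpha)_{|\alpha|<q}$ is regular, and that
$$\mathcal LR_h=C(h)+O(|h|^{q+1}).$$
Here $C$ is homogeneous of degree $q$, with coefficients polynomial in the endpoint values of these $\omega_\alpha$.

For fixed $h$, Lemma 4 applied to a constant multiple of $n^qR_{h/n}$ shows that $C(h)$ is in the range of $\mathcal L$. So $C=\mathcal LS$ for a homogeneous polynomial $S$ of degree $q$. By (b),
$$R_h=S(h)+\nu'_h+O(|h|^{q+1}),\qquad \nu'_h\in\mathcal N,\quad\nu'_h=O(|h|^q).$$
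By (c) and the first-order case, $\delta_hR_h=O(|h|^{q+1})$.

Now use the induction hypothesis to expand the terms with $\alpha\ne0$ in
$$\omega(\cdot+2h)=\sum_{|\alpha|<q}\omega_\alpha(\cdot+h)h^\alpha+R_h(\cdot+h).$$
This shows that $R_{2h}-2R_h$ is a polynomial in $h$ up to $O(|h|^{q+1})$. Hence $\nu'_{2h}-2\nu'_h=\Pi(h)+O(|h|^{q+1})$, where $\Pi$ is homogeneous of degree $q$ with values in $\mathcal N$. Summing
$$\nu'_h=\sum_{j\ge0}2^j\big(\nu'_{h/2^j}-2\nu'_{h/2^{j+1}}\big)$$
gives $\nu'_h=\Pi(h)/(2^q-2)+O(|h|^{q+1})$. This proves (5) to order $q$. ∎

### A.5 Proof of Theorem 1

Take $U,V$ from Proposition 1. Consider non-null edge sets $\mathcal E$ between $X$ and $Y$, together with measurable subspace fields $\mathsf U(x)\ni U(x)$ and $\mathsf V(y)\ni V(y)$ of constant dimensions that are orthogonal along $\mathcal E$. Choose these data to maximize the sum of the dimensions.

Shrink $\mathcal E$ so that each field lies in one standard Grassmannian chart, and then so that $\mathcal E$ is connected. The subspaces are now column spans of matrices $\omega(x),\omega(y)$ in which prescribed rows form identity matrices. The remaining entries solve $\omega(x)^\top\omega(y)=0$.

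This solution is regular. Otherwise, say on the left side, measurable selection gives vectors $z(x)\notin\mathsf U(x)$ that are orthogonal to $\mathsf V(y)$ on a non-null set of edges. Adding $z(x)$ contradicts maximality.

The function $\omega$ is not countably valued. If it were, one pair of values would occur on a non-null set of edges, and their level sets would form a rectangle forbidden by Proposition 1. By Lemma 5, some linear Taylor coefficient is nonzero on a set of positive measure.

The edge $(x+\xi,t+s)$ has right endpoint $y+\xi+\sigma(t)-\sigma(t+s)$. It lies in $\mathcal E$ for all but $o(1)$ of the edges $(x,t)\in\mathcal E$. Substituting (5) for every $q$ shows that, at almost every edge, the formal Taylor series satisfy
$$\hat\omega_x(\xi)^\top\hat\omega_y\big(\xi+\sigma(t)-\sigma(t+s)\big)=0.$$
With $a=\sigma(t)$, every entry of $\hat\omega_x(\xi)^\top\hat\omega_y(\eta)$ is therefore divisible by $f(a+\xi-\eta)$. By regularity, on a non-null set of edges some entry has a nonzero linear term. Its quotient has a nonzero constant term, which gives (1). ∎

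### A.6 A reflection lemma

Parametrize the boundary near $a$ by $a+\sigma(t)$, now with $\sigma(0)=0$. Let $A$, $B$ and $E$ be the fraction fields of $\mathbb C[[\xi]]$, $\mathbb C[[\eta]]$ and $\mathbb C[[\xi,t]]=\mathbb C[[\eta,t]]$, where $\eta=\xi-\sigma(t)$.

A *solution* is a pair $(u,v)\in A^r\times B^r$ such that $\sum u_i\otimes v_i\ne0$ in $A\otimes_{\mathbb C}B$, but $\sum u_iv_i=0$ in $E$. Equation (1) provides one.

Let $\mathcal C\supset\mathbb C$ be a subfield of the fraction field of $\mathbb C[[t]]$ that is closed under differentiation and contains the entries of $D\sigma$.

**Lemma 6 (Reflection).** Suppose that the entries of $u$ lie in a subfield $A'\subset A$ closed under differentiation. Then $v$ can be replaced by a vector over $B\cap A'\mathcal C$ so that the pair remains a solution. The same holds with the sides exchanged.

*Proof.* Differentiate in $t$ with $\eta$ fixed. These derivations preserve the compositum $A'\mathcal C$, and their field of constants is $B$. Let $W$ be the $E$-span of $u$ and all its derivatives. Then $v$ annihilates $W$.

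The reduced echelon basis of $W$ has entries in $A'\mathcal C$. Its derivatives lie in $W$ and vanish in the pivot positions, so they are zero. Hence the annihilator of $W$ has a basis over $B\cap A'\mathcal C$. The vector $v$ is a $B$-linear combination of this basis, so some basis vector gives a nonzero tensor with $u$. ∎

### A.7 Proof of Theorem 2

Equation (2) gives the upper bound, and Claim 1 covers the flat cases, where $N(p)=2$. Otherwise, suppose $\operatorname{err}_r=0$ and apply Theorem 1.

In the coordinates $S_l=e^{a_l}$, the boundary is defined by the multilinear polynomial
$$\Phi(S)=\sum_lp_l(S_l-1)\prod_{m\ne l}(S_m+1)=\sum_z\langle p,z\rangle S^{(z+\mathbf 1)/2}.$$
We may thus choose $t_l=e^{\sigma_l}-1$ for $l<k$, so that every $e^{\sigma_l(t)}$ is rational in $t$. Take $\mathcal C=\mathbb C(t)$.

*Step 1: an algebraic solution.* By Lemma 6, we may take $u$ over $A_0=A\cap B(t)$. This field is closed under differentiation in $\xi$. Applying the lemma again, we may take $v$ over $B\cap A_0(t)$.

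Let $c=c_1/c_2$ be an entry of $v$, with $c_1,c_2\in\mathbb C[[\eta]]$. Put $\varphi=\sigma(s)-\sigma(t)$. Substituting $\xi=\eta+\sigma(s)$ into $c(\xi-\sigma(t))\in A_0(t)$ shows that $c(\eta+\varphi)\in B(s,t)$. So
$$R_1c_1(\eta+\varphi)=R_2c_2(\eta+\varphi)$$
for some $R_1,R_2\in\mathbb C[[\eta]][s,t]$, not both zero.

Substitution of $\varphi$ is injective on power series, because $\varphi$ has generic rank $k$. Compare coefficients of an $\eta$-monomial of least total degree occurring in $R_1$ or $R_2$. This gives $c(\varphi)\in\mathbb C(s,t)$.

The $k+1$ rational functions $c(\varphi),e^{\varphi_1},\dots,e^{\varphi_k}$ have Jacobian rank at most $k$, so they are algebraically dependent. By injectivity, $c$ is algebraic over $\mathbb C(e^\eta)$.

A third application of Lemma 6 makes the entries of $u$ algebraic over $\mathbb C(e^\eta,t)=\mathbb C(e^\xi,t)$. The $t_l$ are algebraically independent over $A$, so these entries are algebraic over $\mathbb C(e^\xi)$.

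*Step 2: an exponential sum with at most $r$ terms.* Give $\mathbb C(t)(e^\xi)$ the valuation that is trivial on $\mathbb C(t)$ and assigns $e^{\langle\alpha,\xi\rangle}$ the value $\alpha$, in lexicographic order. Extend it to the algebraic closure of this field in $E$. Its values lie in $\mathbb Q^k$, and $e^{\langle\alpha,\eta\rangle}$ also has value $\alpha$.

On an algebraic extension of $\mathbb C(e^\xi)$ or of $\mathbb C(e^\eta)$, the residue field is $\mathbb C$. The complex spans of the $u_i$ and of the $v_i$ therefore have bases with distinct leading terms $e^{\langle\alpha_i,\xi\rangle}$ and $e^{\langle\beta_j,\eta\rangle}$.

Write the nonzero tensor in these bases, with coefficients $c_{ij}$. Let $I$ consist of the pairs with $c_{ij}\ne0$ for which $\alpha_i+\beta_j$ takes its least value $\gamma$. Each $i$ occurs at most once, so $1\le|I|\le r$. Divide the relation in $E$ by $e^{\langle\gamma,\eta\rangle}$. We find that
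$$\sum_{(i,j)\in I}c_{ij}e^{\langle\alpha_i,\sigma(t)\rangle}$$
has positive valuation or is zero. It is algebraic over $\mathbb C(t)$, where the valuation is trivial, so it is zero.

Thus, for some integer $d\ge1$, a nonzero Laurent polynomial $g$ in $Z_l=S_l^{1/d}$, with at most $r$ terms, vanishes on a germ of the boundary.

*Step 3: counting vertices.* The polynomial $\Phi$ is irreducible. A factorization would split its variables into two nonempty sets. Then $f_p$ would be a product of functions of these two sets. This is impossible, since it is a sum of nonconstant functions of them.

Some irreducible factor $\Phi_1$ of $\Phi(Z^d)$ vanishes on the germ. The germ has dimension $k-1$, so $\Phi_1$ divides $g$. Let $\zeta$ range over $k$-tuples of $d$-th roots of unity. The product $\prod_\zeta\Phi_1(\zeta Z)$ is a Laurent polynomial in $S$ that vanishes on the germ, so $\Phi(S)$ divides it.

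Hence every irreducible factor of $\Phi(Z^d)$ is some $\Phi_1(\zeta Z)$, up to a unit. Newton polytopes add under multiplication, so the polytope of $\Phi_1$ is homothetic to that of $\Phi$. The latter has exactly $N(p)$ vertices, since every exponent of $\Phi$ is a vertex of the unit cube.

A Minkowski sum has at least as many vertices as either summand. Therefore $g$ has at least $N(p)$ terms, and $r\ge N(p)$. ∎

### A.8 Proof of Theorem 3

Suppose $\operatorname{err}_r=0$. Claim 1 and Theorem 1 give (1) at some $a\ne0$. Under either hypothesis on $k$, there are $l\ne m$ with $p_l\ne p_m$ or $a_l\ne-a_m$. Set all other coordinates of $\xi,\eta$ to zero. Since $J(0,0)\ne0$, after rescaling we obtain a solution for the plane curve
$$p_l\operatorname{erf}\alpha+p_m\operatorname{erf}\beta=\text{constant}.$$

Parametrize it by $\alpha=\alpha_0+t$. Its slope $\theta=\beta'=-(p_l/p_m)e^{\beta^2-\alpha^2}$ satisfies
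$$\theta'=2\theta(\beta\theta-\alpha).$$
If $\theta$ were constant, then $\theta=-1$, $\beta=-\alpha$ and $p_l=p_m$, which we excluded.

Consequently $\alpha,\beta$ are algebraically independent over $\mathbb C$. Otherwise $\theta$ would be a nonconstant algebraic function with $d\theta/\theta=d(\beta^2-\alpha^2)$. Taking the residue at a zero of $\theta$ on the associated compact Riemann surface rules this out. As functions of $t$ alone, $\alpha,\beta$ remain independent over $A$.

Put $D_1=\partial_{\xi_1}+\partial_\alpha$ and $D_2=\partial_{\xi_2}+\partial_\beta$. Differentiation in $t$ at fixed $\eta$ is given by
$$D=D_1+\theta D_2+2\theta(\beta\theta-\alpha)\partial_\theta.$$

Regard $\theta$ temporarily as an indeterminate. We claim that $\theta$ is the only monic irreducible $R\in A(\alpha,\beta)[\theta]$ that divides $DR$. Any other would have a root $\vartheta\ne0$, algebraic over $A(\alpha,\beta)$, with
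$$D_1\vartheta+\vartheta D_2\vartheta-2\beta\vartheta^2=-2\alpha\vartheta.$$

Expand $\vartheta=c\alpha^\nu+\cdots$ as a Puiseux series at $\alpha=\infty$, where $c\ne0$ is algebraic over $A(\beta)$. We have $D_2c-2\beta c\ne0$, because $D_2$ does not raise the order of growth at $\beta=\infty$. The terms of orders $2\nu$ and $\nu+1$ must therefore cancel. Thus $\nu=1$ and $D_2c=2\beta c-2$.

The last equation has a unique Puiseux solution at $\beta=\infty$, namely
$$c=\sum_{j\ge0}(-1)^j\,(2j-1)!!\,2^{-j}\beta^{-2j-1}.$$
This series diverges, so it is transcendental over $\mathbb C(\beta)$. Expanding a putative relation in a complex basis of $A$ shows that it is also transcendental over $A(\beta)$. This proves the claim.

Applied to a minimal polynomial, the claim shows that the actual slope $\theta$ is transcendental over $A(\alpha,\beta)$. Now let $b\in A(\alpha,\beta,\theta)$ be nonzero with $Db=0$. Each irreducible factor in $\theta$ of its numerator or denominator divides its own derivative. So $b=\theta^jR$ with $R\in A(\alpha,\beta)$.

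Comparing powers of $\theta$ gives $D_1R=2j\alpha R$, which forces $j=0$ by the order of growth in $\alpha$. Then $D_1R=D_2R=0$. On $A(\alpha,\beta)=A(\eta)$, these derivations differentiate the coefficients in $A$ and annihilate $\eta$. Hence $b\in\mathbb C(\eta)$.

Lemma 6, with $\mathcal C=\mathbb C(\alpha,\beta,\theta)$, now gives a solution with $v$ over $\mathbb C(\eta)$. But $\eta_1,\eta_2$ are algebraically independent over $A$, so $A\otimes\mathbb C(\eta)\to E$ is injective. This contradicts the definition of a solution. The assertion about samples follows from A.9. ∎

### A.9 Proof of Corollary 1

We use only that $\operatorname{err}_r(f_p,Q)>0$. Write the score distribution as a mixture that gives weight $c>0$ to the uniform distribution on $Q$. Almost surely, $n'=(c+o(1))n$ scores come from this component, and their empirical distribution converges to the uniform one.

We can therefore partition $Q$ into $n'$ Borel sets of equal volume, one for each such response, so that the assigned response $i_n(x)$ satisfies $w_{i_n(x)}\to x$ in measure.

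If $L$ has rank at most $r$, so does the kernel $L_{i_n(x),i_n(y)}$. The zero set of $f_p$ is null. Hence the fraction of errors of $L$ among these $n'$ responses is at least $\operatorname{err}_r(f_p,Q)-o(1)$, uniformly in $L$. Take $\epsilon=c^2\operatorname{err}_r(f_p,Q)/2$.

Finally, off-diagonal ties have probability zero. So in a decomposition $\psi(P)=L+S$, each of these errors is a nonzero entry of $S$. ∎
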